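\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Risk}{\mathcal{R}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Nor}{\mathcal{N}}
\newcommand{\dd}{\mathsf{d}}
\newcommand{\len}[1]{\langle #1\rangle}
\allowdisplaybreaks

\title{\LARGE\bf Non-Bayesian Social Learning with Minimax Gaussian
Uncertain Models: Two Measurements Are Necessary and Sufficient}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Uncertain models let a network of agents test hypotheses whose
likelihoods are known only through finite training data. They require a
proper prior on the likelihood parameters. For Gaussian signals with
unknown mean and covariance, however, the standard prior with the best
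worst-case predictions is improper, and the conjugate priors used in its
place have infinite worst-case risk. In this paper, we determine exactly
when a proper prior can be minimax. At every sample size above the signal
dimension, a proper prior attaining the minimax Kullback--Leibler risk
exists if and only if the network measures at least two scalar quantities
in total. Thus a lone agent with a scalar sensor has no such prior, while
any two agents have one jointly. The classical threshold for known
variances is five. For scalar sensors, we also give one closed-form proper
prior that is exactly minimax at all sample sizes above an absolute
constant, and a social learning rule that implements it through
communication between neighbors.
\end{abstract}

\section{Introduction}
In non-Bayesian social learning, agents identify an unknown state by
repeatedly pooling their neighbors' beliefs and multiplying the result by
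the likelihood of a new signal~\cite{JMST,MTJ,NOU}. When the likelihoods
must be learned from a finite training set, Hare, Uribe, Kaplan, and
Jadbabaie replace them by an \emph{uncertain likelihood ratio}. This is
the predictive density of the observations given the training data,
divided by their predictive density given no training data. They
developed it for categorical signals~\cite{Hcat}, Gaussian
signals~\cite{Hgauss}, and regular families with conjugate
priors~\cite{Hgen}.

The Gaussian case has a particular difficulty. The denominator, called
the model of complete ignorance, is a probability density only if the
prior is proper. Yet the usual noninformative priors for a mean and a
variance are improper. The authors of~\cite{Hgauss} therefore use a
Gaussian-gamma prior with constants tuned by experiment, and leave the
principled choice of the prior as an open problem.

There is a natural benchmark for this choice. The improper right Haar
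prior minimizes the worst-case Kullback--Leibler (KL) risk of
prediction~\cite{LB}, and one can ask whether a proper prior does equally
well. With known variance, proper Bayes minimax estimators of a mean exist
from dimension five on, and not below~\cite{Straw,Brown}. Existence in
dimension five and higher carries over to
prediction~\cite{Liang,GLX}; see~\cite{TK,BSG} for later constructions
with known covariance. With unknown variance, Komaki~\cite{K06,K07}
improved on the right Haar prior asymptotically. Kato~\cite{Kato} and
Boisbunon and Maruyama~\cite{BM} obtained exact improvements with improper
priors, and Li and Komaki~\cite{LK} recently obtained exact improvements
in pure scale models. To our knowledge, it was not known for which
dimensions the Gaussian model with unknown mean and covariance has a
proper minimax prior for prediction.

In this work, we show that such a prior exists exactly when the total
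dimension of the signals is at least two. It then improves strictly on
the right Haar prior at every parameter value. For scalar sensors, this
means that no choice of separate proper priors is minimax, conjugate or
not, whereas priors shared by two or three agents can be.

The intuition is as follows. Nearly least favorable priors concentrate
where the standard deviations are small compared with the means, so each
log standard deviation is confined to a half-line. Brownian motion
conditioned to stay on a half-line is the modulus of a three-dimensional
Brownian motion. Each scalar measurement therefore counts as three
dimensions, and two of them pass the threshold of five. This confinement
is familiar from random walks on solvable groups~\cite{Var}. Our existence
proof adapts Agmon's weighted estimates~\cite{Agmon} to the KL risk. The
idea of pairing such estimates with a Hardy inequality in a sector comes
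from work on Schr\"odinger operators at zero energy~\cite{BBV}.

Section~\ref{sec:problem} states the problem, the learning rule, and the
main results. Section~\ref{sec:inv} develops the invariance properties of
Gaussian uncertain models. Sections~\ref{sec:threshold}
and~\ref{sec:explicit} prove the main results, and Section~\ref{sec:con}
concludes.

\textbf{Notation:} Agents are indexed by $i$ and time by $t$. We write
$|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the Frobenius norm, and
$D_{KL}$ for the KL divergence. The positive constants $C$ and $c$ may
change from line to line. The function
$\dd(a,b)=a\log(a/b)-a+b\ge0$ is extended to $[0,\infty)^2$ by lower
semicontinuity.

\section{Problem Formulation, Social Learning Rule, and Main Results}
\label{sec:problem}
\subsection{Hypotheses, signals, and priors}
There are $m$ agents and finitely many hypotheses, one of which,
$\theta^*$, is true. Under hypothesis $\theta$, the signals of agent $i$
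have an unknown Gaussian law $P_{i\theta}$ on $\mathbb{R}^{d_i}$. Put
\[
D=d_1+\dots+d_m.
\]
We describe a Gaussian law by its mean $\nu_i$ and the lower triangular
Cholesky factor $L_i$ of its covariance, writing $\sigma_i$ for $L_i$ when
$d_i=1$. Let $G$ be the set of all parameters $g=(\nu_i,L_i)_{i\le m}$,
and let $g_\theta$ be the parameter of hypothesis $\theta$.

The prior evidence $\mathbf r_\theta$ consists of finitely many draws from
each $P_{i\theta}$. The observations $\boldsymbol\Omega_{1:t}$ consist of
$t$ draws from each $P_{i\theta^*}$. All draws are independent. For a
prior $\pi$ on $G$, let
$\hat P_\pi(\mathbf x)=\int\Nor(\mathbf x|g)\,\pi(dg)$, where
$\Nor(\mathbf x|g)$ is the density of the data $\mathbf x$. The uncertain
likelihood ratio and its asymptotic form~\cite{Hgauss} are
\begin{equation}\label{eq:ulr}
\Lambda_\theta(t)=
\frac{\hat P_\pi(\boldsymbol\Omega_{1:t}|\mathbf r_\theta)}
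{\hat P_\pi(\boldsymbol\Omega_{1:t})},\qquad
\widetilde\Lambda_\theta=
\frac{\Nor(\mathbf r_\theta|g_{\theta^*})}{\hat P_\pi(\mathbf r_\theta)}.
\end{equation}

A sample of size $n=(n_1,\dots,n_m)$ has $n_i$ draws for agent $i$. An
integer size means the same number for every agent. For independent
samples $\mathbf x,\mathbf x'$ of sizes $n$ and $N-n$, define the risk
\[
\Risk_{n,N}(g,\pi)=
\E_g\log\frac{\Nor(\mathbf x'|g)}{\hat P_\pi(\mathbf x'|\mathbf x)}.
\]

\begin{assumption}\label{as:size}
$d_i<n_i<N_i<\infty$ for every $i$.
\end{assumption}

Let $\Risk^*_{n,N}$ be the infimum of the worst-case risk over all
conditional densities of $\mathbf x'$ given $\mathbf x$, Bayesian or not.
A prior is \emph{minimax} if $\Risk_{n,N}(g,\pi)\le\Risk^*_{n,N}$ for all
$g\in G$.

The risk is the error of the uncertain likelihood of the true hypothesis.
It also decides which false hypotheses are weakened by further training.
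Write $\widetilde\Lambda^{(R)}_\theta$ when $\mathbf r_\theta$ has size
$R$. Then \eqref{eq:ulr} gives
\begin{equation}\label{eq:step}
\E\log\frac{\widetilde\Lambda^{(R+1)}_\theta}
{\widetilde\Lambda^{(R)}_\theta}
=\Risk_{R,R+1}(g_\theta,\pi)-\Delta_\theta,
\end{equation}
where $\Delta_\theta=\sum_iD_{KL}(P_{i\theta}\|P_{i\theta^*})$. The
worst-case risk is thus the separation beyond which another training
sample always counts, in expectation, against a false hypothesis. For a
Gaussian-gamma prior it is infinite. Indeed, the predictive density is
bounded uniformly in the data, so the risk diverges as $\sigma_i\to0$.

\subsection{Social Learning Rule}
For this subsection, let $m\ge2$ and $d_i=1$ for all $i$.

\begin{assumption}\label{as:graph}
The agents communicate over a connected undirected graph. The weight
matrix $\mathbf A$ is doubly stochastic, and is positive exactly on the
diagonal and on the edges.
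\end{assumption}

A minimal edge cover partitions the graph into stars with at least two
vertices each. Split the vertices of each star into \emph{clusters} of two
or three agents. Define
\[
\rho_i=\sqrt{1+\nu_i^2+2\sigma_i^2},\qquad z_i=15+\log(\rho_i/\sigma_i),
\]
and give a cluster of $k$ agents the prior
\begin{equation}\label{eq:prior}
\pi^{(k)}(dg)\propto\Big(\sum_{i=1}^kz_i^2\Big)^{-k-1/4}
\prod_{i=1}^k\frac{z_i}{\rho_i^{3/2}}\,
\frac{d\nu_i\,d\sigma_i}{\sigma_i}.
\end{equation}
The network prior $\pi^\circ$ is the product of the cluster priors.

Each agent sends the sizes, means, and variances of its samples to the
center of its star. The center computes the ratio
$\Lambda_{\mathcal C\theta}(t)$ in \eqref{eq:ulr} for each cluster
$\mathcal C$ of the star. Its likelihood update is
\[
\ell_{i\theta}(t)=\prod_{\mathcal C}
\Lambda_{\mathcal C\theta}(t)/\Lambda_{\mathcal C\theta}(t-1),
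\]
and all other agents use $\ell_{i\theta}(t)=1$. Starting from
$\mu_{i0}(\theta)=1$, the beliefs follow the rule of~\cite{Hgauss},
\begin{equation}\label{eq:rule}
\mu_{it}(\theta)=\ell_{i\theta}(t)
\prod_j\mu_{j,t-1}(\theta)^{[\mathbf A]_{ij}}.
\end{equation}

\subsection{Main Results}
\begin{theorem}\label{th:main}
Let the dimensions $d_i$ be arbitrary and let Assumption~\ref{as:size}
hold. A proper minimax prior exists if and only if $D\ge2$. More
precisely:
\begin{enumerate}
\item If $D\ge2$, there is a probability measure $\pi$ with
$\Risk_{n,N}(g,\pi)<\Risk^*_{n,N}$ for every $g\in G$.
\item If $D=1$, every probability measure $\pi$ has
$\Risk_{n,N}(g,\pi)>\Risk^*_{n,N}$ for some $g\in G$.
\end{enumerate}
\end{theorem}

The predictive density in part~1 is also admissible, since it is the
unique Bayes rule of a proper prior with finite Bayes risk. Risks add
under product priors, and minimax risks add by Lemma~\ref{lem:haar} below.
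Hence part~2 shows that a proper minimax prior cannot leave even one
scalar agent independent of the others.

The prior in part~1 comes from a variational problem and may depend on
$(n,N)$. For scalar sensors, one explicit prior serves for all large
sample sizes.

\begin{theorem}\label{th:explicit}
Let $m\ge2$ and $d_i=1$ for all $i$. The prior $\pi^\circ$ is proper.
There is an absolute constant $n_0$ such that, for all integers
$N>n\ge n_0$ and all $g\in G$,
\[
\Risk_{n,N}(g,\pi^\circ)\le\Risk^*_{n,N}
-\frac1{10}\Big(\frac1n-\frac1N\Big)\sum_{i=1}^m\frac1{z_i^2}.
\]
\end{theorem}

Our last result describes the beliefs that this prior produces.

\begin{theorem}\label{th:beliefs}
In the setting of Theorem~\ref{th:explicit}, let
Assumption~\ref{as:graph} hold and take $\pi=\pi^\circ$. For any finite
amounts of prior evidence, the rule \eqref{eq:rule} gives
$\mu_{it}(\theta)\to\widetilde\Lambda_\theta^{1/m}$ with probability~1,
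for all $i$ and $\theta$. Moreover:
\begin{enumerate}
\item For $0<\alpha<1$, the probability that
$\widetilde\Lambda^{(R)}_{\theta^*}\le\alpha$ for some $R$ is at most
$\alpha$.
\item For $R\ge n_0$, the increment \eqref{eq:step} is negative whenever
$\Delta_\theta\ge\Risk^*_{R,R+1}$. No prior has this property with a
smaller threshold. No product of proper single-agent priors has it with
this threshold.
\end{enumerate}
\end{theorem}

\section{Invariance of Gaussian Uncertain Models}\label{sec:inv}
In this section and the next, $n$ and $N$ are fixed and satisfy
Assumption~\ref{as:size}. We omit them from the risks. We use Basu's
theorem and the completeness of exponential families whose natural
parameters fill an open set~\cite{LR}.

\subsection{Group representation}
Identify $(\nu_i,L_i)$ with the matrix
\[
g_i=\begin{pmatrix}1&0\\ \nu_i&L_i\end{pmatrix},
\]
whose rows and columns are indexed by $0,\dots,d_i$. Then $G$ is a group.
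The logarithms $s_{ia}(g)=\log[g_i]_{aa}$, $a\ge1$, form a homomorphism
$s:G\to\mathbb R^D$. Write $g_i$ as a unit lower triangular matrix
$\tilde g_i$ times a diagonal matrix. Lebesgue measure in $(\tilde g,s)$
is a right Haar measure $H$. For a scalar agent it is
$d\nu\,d\sigma/\sigma$. We measure the size of $h\in G$ by the subadditive
function
\[
\len h=1+\sum_i\log\big(\|h_i\|\,\|h_i^{-1}\|\big).
\]

Let $\hat g_n$ and $\hat g_N$ be the maximum likelihood estimates from
$\mathbf x$ and from $(\mathbf x,\mathbf x')$. They are sufficient and
equivariant, so
\[
\hat g_n=gZ_n,\qquad \hat g_N=gZ_N,\qquad \hat g_n=\hat g_NK,
\]
where the joint law of $Z_n$, $Z_N$, and $K=Z_N^{-1}Z_n$ does not depend
on $g$. By Basu's theorem, $K$ is independent of $Z_N$. Denote its law by
$P_K$.

By Bartlett's decomposition, the free entries of $Z_n$ are independent. In
block $i$, those below the diagonal are $\Nor(0,1/n_i)$, and the square of
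the $a$th diagonal entry is $\chi^2_{n_i-a}/n_i$. Thus $\len{Z_n}$,
$\len{Z_N}$, and $\len K$ have finite exponential moments of some positive
order. The variance of $\log\chi^2_k$ decreases strictly in $k$, and
$s(Z_n)=s(Z_N)+s(K)$ is an independent sum. Therefore $s(K)$ has a
diagonal covariance matrix with positive diagonal entries.

Draw $g$ from a prior $\pi$, and let $M_n$ and $M_N$ be the resulting
densities of $\hat g_n$ and $\hat g_N$ with respect to $H$. For $\pi=H$,
right invariance gives $M_n=M_N=1$. By sufficiency,
\[
W:=\frac{\hat P_\pi(\mathbf x'|\mathbf x)}{\hat P_H(\mathbf x'|\mathbf x)}
=\frac{M_N(\hat g_N)}{M_n(\hat g_n)}.
\]
The pair $(\hat g_n,K)$ has density $M_N(\hat g_nK^{-1})$ with respect to
$H\otimes P_K$. Hence, for almost every $g$,
\begin{equation}\label{eq:mart}
M_n(g)=\E M_N(gK^{-1}),
\end{equation}
and $W$ is the density with respect to $P_K$ of the conditional law of $K$
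given $\hat g_n$.

By equivariance, $\hat P_H(\mathbf x)$ is a product of powers of the
diagonal entries of $\hat g_n$, up to a constant. The risk of $H$ is
therefore a finite constant $\Risk_H$. Define the \emph{gain} of $\pi$ and
its average by
\begin{align}
\Gamma_\pi(g)&=\Risk_H-\Risk(g,\pi)=\E_g\log W,\nonumber\\
\I(\pi)&=\int\Gamma_\pi\,d\pi
=\E\int\dd\big(M_N(g),M_n(gK)\big)\,H(dg).\label{eq:I}
\end{align}
The last formula defines $\I$ on all finite measures. It is nonnegative,
finite, and homogeneous of degree one. Since a Bayes predictive density
minimizes the average risk~\cite{Ait},
\begin{equation}\label{eq:bayes}
\int\Gamma_{\pi'}\,d\pi\le\I(\pi)\quad\text{for every prior }\pi'.
\end{equation}

\subsection{Properties of the gain}
The first lemma is of Hunt--Stein type, and its scalar case is
in~\cite{LB}. We include a proof.

\begin{lemma}\label{lem:haar}
$\Risk^*=\Risk_H$.
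\end{lemma}

\begin{proof}
For every probability measure $\pi$ we have
$\Risk_H-\I(\pi)\le\Risk^*\le\Risk_H$, so it suffices to make $\I(\pi)$
small. Let $\pi=fH$, and let $U=Z_nZ_n'^{-1}$ with $Z_n'$ an independent
copy of $Z_n$. Joint convexity of $\dd$ in \eqref{eq:I} gives
\[
\I(\pi)\le\E\int f(g)\log\frac{f(g)}{f(gU)}\,H(dg).
\]
Take
$f\propto\prod_i\|\tilde g_i\|^{-p}\prod_{i,a}e^{-|s_{ia}+aT^2|/T}$, with
$p$ fixed and large enough for integrability. Set $s_{i0}=0$ and
$S=\max_{i,\,a>b}(s_{ia}-s_{ib})$. Replacing $g$ by $gU$ multiplies
$\tilde g_i$ on the right by the unit triangular matrix with entries
$e^{s_{ia}-s_{ib}}[\tilde U_i]_{ab}$. Its operator norm is at most
$1+e^{S+\len U}$. Consequently $\log(f(g)/f(gU))$ is at most
\[
C\big(\len U/T+\log(1+e^{\len U-T})+(S+T)_+\big).
\]
Under $\pi$ we have $S\le-T^2+TA$, where $A$ has a fixed law with
exponential tails. All three expectations vanish as $T\to\infty$.
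\end{proof}

Thus $\pi$ is minimax exactly when $\Gamma_\pi\ge0$. Next, we describe
priors with small average gain. Put
\[
\chi(g)=\max_i\|L_i\|/\|g_i\|\in(0,1).
\]

\begin{lemma}\label{lem:flat}
Let $\pi_j$ be probability measures with $\I(\pi_j)\to0$, and draw $g$
from $\pi_j$. Along a subsequence,
\begin{enumerate}
\item $\chi(\hat g_N)\to0$ in probability, and
\item $\E[s(Z_N)\,|\,\hat g_N]\to\E s(Z_N)$ in $L^1$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:I} and Pinsker's inequality, we can pass to a subsequence
along which $\|M_N-M_n(\cdot\,h)\|_{L^1(H)}\to0$ for every $h$ in a set
$G_0$ with $P_K(G_0)=1$. By right invariance,
\[
G_1=\{h:\|M_N(\cdot\,h)-M_N\|_{L^1(H)}\to0\}
\]
is a Borel subgroup that contains $G_0G_0^{-1}$.

We claim that $G_1=G$. Take two independent standard Gaussian samples of
size $N$, with estimates $Z_N$ and $Z_N'$. Turn the first into the second
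by replacing one draw at a time. Consecutive samples, with estimates $Z$
and $Z'$, share a subsample of size $n$, with estimate $Z''$. Both
$Z^{-1}Z''$ and $Z'^{-1}Z''$ have law $P_K$. Hence $Z^{-1}Z'\in G_1$
almost surely. Multiplying these increments gives $Z_N^{-1}Z_N'\in G_1$
almost surely. This variable has a positive density, so the complement of
$G_1$ is Haar null. Then $G_1$ meets each of its cosets, which proves the
claim.

For part~1, let $U_T\in G$ be independent of $\hat g_N$, with identity
Cholesky factors and independent $\Nor(0,T^2)$ mean coordinates. The
element $gU_T$ has the same factors $L_i$ as $g$. Its $i$th mean has a
Gaussian projection with standard deviation at least
$T\|L_i\|/\sqrt{d_i}$. So $\sup_g\E\chi(gU_T)\to0$ as $T\to\infty$. For
fixed $T$, the claim and bounded convergence give
$\E\chi(\hat g_N)-\E\chi(\hat g_NU_T)\to0$. Part~1 follows.

For part~2, let $\varphi_h$ be the density of the law of $Z_Nh^{-1}$ with
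respect to that of $Z_N$. Then
\[
\E\big|\E[\varphi_h(Z_N)|\hat g_N]-1\big|
=\|M_N(\cdot\,h)-M_N\|_{L^1(H)}\to0.
\]
Conditional expectation is a contraction in $L^1$. It therefore suffices
to show that the $\varphi_h$ span a dense subspace of $L^1$. By the
Hahn--Banach theorem, this holds if the laws of $Z_Nh^{-1}$ form a complete
family.

In one block, the Lebesgue density of $Z_Nh^{-1}$ at $x=(\nu,L)$ is
proportional to $\prod_aL_{aa}^{N-a-1}e^{-N\|xh\|^2/2}$. Here
$\|xh\|^2$ equals
\[
1+|\nu|^2+2\nu_h^\top L^\top\nu
+\operatorname{tr}\big(L^\top L(\nu_h\nu_h^\top+L_hL_h^\top)\big).
\]
This is an exponential family. Its statistic $(L^\top\nu,L^\top L)$
determines $x$, and its natural parameter ranges over an open set. The
same holds for the product over blocks, so the family is complete.
\end{proof}

\section{Proof of Theorem~\ref{th:main}}\label{sec:threshold}
\subsection{Existence when $D\ge2$}
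We will minimize $\I$ with a reward for keeping mass in a bounded region.
The next lemma prevents the minimizers from escaping to infinity. It is
the only place where $D\ge2$ is used.

\begin{lemma}\label{lem:agmon}
Let $D\ge2$. There is a continuous function $\eta\ge1$ on $G$ with the
following properties, for probability measures whose gains are bounded
functions.
\begin{enumerate}
\item $\int\min(\eta,T)\,\Gamma_\pi\,d\pi\ge-C$ for all $T\ge1$.
\item If $\I(\pi_j)\to0$ and $\int\eta\,d\pi_j<\infty$ for each $j$, then
$\limsup_j\int\eta\,\Gamma_{\pi_j}\,d\pi_j\ge5/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: the weight.}
Choose two distinct index pairs $(i,a)$, which may belong to the same
agent. Let $\tau_{ia}^2=\operatorname{Var}s_{ia}(K)$. Define two-component
vectors $\bar s$ and $y$ by
\[
\bar s_{ia}(g)=\frac{s_{ia}(g)}{\tau_{ia}},\qquad
y_{ia}(g)=\frac{\log\|g_i\|-s_{ia}(g)}{\tau_{ia}}.
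\]
Then $y$ lies in the quadrant $[0,\infty)^2$, and $|y(g)|\to\infty$ as
$\chi(g)\to0$. The vector $\xi=\E\bar s(K)-\bar s(K)$ has mean zero and
identity covariance. Set $r=\sqrt{1+|y|^2}$ and $\eta=r^2$.

The norm is submultiplicative, and
$\|g_ih_i-g_i\|\le\|L_i\|\,\|h_i-I\|$. These two facts give
\begin{align}
|y(gh)-y(g)|&\le C\len h,\label{eq:lip}\\
y(gh)-y(g)&\to-\bar s(h)\quad\text{as }\chi(g)\to0,\label{eq:add}
\end{align}
the latter uniformly for $h$ in compact sets.

\emph{Step 2: a comparison inequality.}
Since $\log W$ is a difference of two log-likelihood ratios with bounded
KL divergences, $\E_g|\log W|$ is bounded in $g$. Let $W_0(\hat g_n,K)>0$
integrate to one against $P_K$ for each value of $\hat g_n$. The statement
after \eqref{eq:mart} gives $\E[W_0/W\,|\,\hat g_n]=1$. Apply
\[
a\log w\le\dd(a,b)+b(w-1)
\]
with $w=W_0/W$. For a positive random variable $a$ and a positive
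integrable function $b$ of $\hat g_n$, we obtain
\begin{equation}\label{eq:compare}
\E[a\log W]\ge\E[a\log W_0]-\E\,\dd(a,b),
\end{equation}
whenever these terms are integrable. With $\delta=\sqrt a-\sqrt b$ and
$b\ge1$, we also have
\begin{equation}\label{eq:dbound}
\dd(a,b)\le(a-b)^2/b\le\delta^2(2+|\delta|)^2.
\end{equation}
Take $W_0=1$, $a=\min(\eta(g),T)$, and $b=\min(\eta(\hat g_n),T)$. Then
$|\delta|\le C\len{Z_n}$ by \eqref{eq:lip}, and part~1 follows.

\emph{Step 3: the last term of \eqref{eq:compare} tends to $2$.}
For part~2, pass to the subsequence of Lemma~\ref{lem:flat}. Write
$o_*(1)$ for variables that tend to zero in every $L^p$, $p<\infty$.
Convergence in probability and boundedness in every $L^p$ suffice for
this. Fix $h_0\in G$ with $s(h_0)=-\E s(Z_n)$, and choose
\[
a=\E[\eta(g)\,|\,\hat g_N],\qquad b=\eta(\hat g_nh_0).
\]
Both are integrable. Since $K$ is independent of $(g,\hat g_N)$, we may
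replace $a$ by $\eta(g)$ in the first two expectations of
\eqref{eq:compare}. In particular, the left side equals
$\int\eta\,\Gamma_{\pi_j}\,d\pi_j$.

Put $\hat y=y(\hat g_N)$, $\hat r=r(\hat g_N)$, and
$\mathbf e=\hat y/\hat r$. Then $\hat r\to\infty$ in probability. As
$g=\hat g_NZ_N^{-1}$ and $\hat g_nh_0=\hat g_NKh_0$, relations
\eqref{eq:lip} and \eqref{eq:add} give
\begin{align*}
\delta_0:=r(g)-\hat r&=\mathbf e\cdot\bar s(Z_N)+o_*(1),\\
\sqrt b-\hat r&=\mathbf e\cdot(\xi+\E\bar s(Z_N))+o_*(1).
\end{align*}
By Minkowski's inequality,
$|\sqrt a-\hat r|\le\E[\delta_0^2|\hat g_N]^{1/2}$, which is bounded in
every $L^p$. Hence part~2 of Lemma~\ref{lem:flat} yields
\begin{align*}
\sqrt a-\hat r
&=\frac{2\hat r\,\E[\delta_0|\hat g_N]+\E[\delta_0^2|\hat g_N]}
{\sqrt a+\hat r}\\
&=\mathbf e\cdot\E\bar s(Z_N)+o_*(1).
\end{align*}
So $\delta=-\mathbf e\cdot\xi+o_*(1)$. As $b\to\infty$, we have
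$\dd(a,b)-2\delta^2\to0$ uniformly for bounded $\delta$. Using
\eqref{eq:dbound} and the independence of $\xi$ and $\mathbf e$, we
conclude that $\E\,\dd(a,b)\to2$.

\emph{Step 4: the middle term can be made to tend to $9/2$.}
Let $\vartheta\in[0,\pi/2]$ be the polar angle of $y$, and let
\[
u(y)=\cos\big(\tfrac32(\vartheta-\tfrac\pi4)\big).
\]
This function is bounded away from zero on the quadrant. The vector field
$B=-2\nabla\log u$ satisfies
\begin{equation}\label{eq:hardy}
\operatorname{div}B-\tfrac12|B|^2=-2\,\frac{\nabla^2u}{u}
=\frac{9}{2|y|^2},
\end{equation}
where $\nabla^2$ is the Laplacian. Near zero,
$\kappa(x)=\log\E e^{x\cdot\xi}=\frac12|x|^2+O(|x|^3)$. Cut $B$ off
smoothly on a large ball, so that its values lie in this neighborhood of
zero. Then \eqref{eq:hardy} still holds for large $|y|$, and the
derivatives of $B$ of order $l\le2$ are $O((1+|y|)^{-1-l})$.

With $y'=y(\hat g_n)$, choose
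\[
\log W_0=B(y')\cdot\xi-\kappa(B(y')).
\]
Independence gives $\E[\eta(g)B(\hat y)\cdot\xi]=0$, so we may subtract
this term. Also $y'-\hat y=\xi-\E\bar s(K)+o_*(1)$. Writing $B'$ for the
Jacobian, Taylor's formula gives
\begin{multline*}
\eta(g)\big[(B(y')-B(\hat y))\cdot\xi-\kappa(B(y'))\big]\\
=|\hat y|^2\big[\xi^\top B'(\hat y)(\xi-\E\bar s(K))
-\tfrac12|B(\hat y)|^2\big]+o_*(1).
\end{multline*}
To check the $L^p$ bounds, note that the segment from $\hat y$ to $y'$
stays in the quadrant. At any point $y$ of it, \eqref{eq:lip} gives
$\eta(g)/(1+|y|^2)\le C(\len{Z_N}+\len K)^2$.

Given $\hat g_N$, the main term has expectation
$|\hat y|^2(\operatorname{div}B-\frac12|B|^2)(\hat y)$. This is bounded,
and equals $9/2$ with probability tending to one. So the right side of
\eqref{eq:compare} tends to $9/2-2=5/2$.
\end{proof}

We now prove part~1 of Theorem~\ref{th:main}. Fix a continuous function
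$\beta>0$ on $G$ such that $\eta\beta$ vanishes at infinity. Define
\[
\mathcal F_\lambda(\pi)=\I(\pi)-\lambda\int\beta\,d\pi,\qquad
\lambda_*=\inf_{\pi\ne0}\frac{\I(\pi)}{\int\beta\,d\pi}.
\]

\emph{Minimizers exist for $\lambda>\lambda_*$.}
A Gaussian likelihood with nonsingular sample covariance is continuous in
$g$ and vanishes at infinity. So vague convergence of sub-probability
priors implies pointwise convergence of $M_n$ and $M_N$. By Fatou's lemma
in \eqref{eq:I}, $\mathcal F_\lambda$ is lower semicontinuous on the
vaguely compact set of sub-probability measures. For $\lambda>\lambda_*$
its minimum is negative. By homogeneity, a minimizer then has mass one.

\emph{Optimality condition.}
Suppose that a probability measure $\pi$ minimizes $\mathcal F_\lambda$,
with value $-\varepsilon\le0$. We claim that
\begin{equation}\label{eq:EL}
\Gamma_\pi\ge\lambda\beta-\varepsilon\ \text{ on $G$, with equality
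$\pi$-a.e.}
\end{equation}
Fix $g$, and let $\pi_x=(1-x)\pi+x\delta_g$, where $\delta_g$ is the point
mass and $0<x<1$. By \eqref{eq:bayes},
\[
\I(\pi_x)\le(1-x)\I(\pi)+x\Gamma_{\pi_x}(g).
\]
Since $\mathcal F_\lambda(\pi_x)\ge-\varepsilon$, it follows that
$\Gamma_{\pi_x}(g)\ge\lambda\beta(g)-\varepsilon$. As $x\to0$, the
predictive densities converge pointwise. Fatou's lemma gives
$\Risk(g,\pi)\le\liminf\Risk(g,\pi_x)$, which proves the inequality in
\eqref{eq:EL}. Its two sides have the same integral against $\pi$, so
equality holds almost everywhere. In particular,
$-\varepsilon\le\Gamma_\pi\le\Risk^*$.

\emph{The minimizers do not escape.}
Let $\lambda_j\downarrow\lambda_*$, with minimizers $\pi_j$ and values
$-\varepsilon_j<0$. By \eqref{eq:EL} and part~1 of Lemma~\ref{lem:agmon},
\[
\varepsilon_j\int\min(\eta,T)\,d\pi_j\le C+\lambda_j\sup\eta\beta.
\]
Thus $\int\eta\,d\pi_j<\infty$. Pass to a vague limit $\pi_\infty$, and
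suppose that it is zero. Then
$\I(\pi_j)\le\lambda_j\int\beta\,d\pi_j\to0$, while \eqref{eq:EL} gives
\[
\int\eta\,\Gamma_{\pi_j}\,d\pi_j\le\lambda_j\int\eta\beta\,d\pi_j\to0.
\]
This contradicts part~2 of Lemma~\ref{lem:agmon}.

Hence $\pi_\infty\ne0$, and $\mathcal F_{\lambda_*}(\pi_\infty)\le0$ by
lower semicontinuity. Since $\mathcal F_{\lambda_*}\ge0$, the
normalization $\pi$ of $\pi_\infty$ is a minimizer with $\varepsilon=0$.
So $\Gamma_\pi\ge\lambda_*\beta$ by \eqref{eq:EL}. Finally,
$\lambda_*>0$. Otherwise $\I(\pi)=0$, and Lemma~\ref{lem:flat} applied to
a constant sequence would give $\chi(\hat g_N)=0$ almost surely. Therefore
$\Gamma_\pi>0$ everywhere.\hfill$\blacksquare$

\subsection{Nonexistence when $D=1$}
Suppose that a probability measure $\pi$ has $\Gamma_\pi\ge0$. We show
that $\log M_N$ cannot decay on average as $\sigma\to0$, which is
incompatible with $\int M_N\,dH=1$. Use the coordinates $(\nu,v)$ with
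$v=-\log\sigma$. Then $H=d\nu\,dv$ and
\[
(\nu,v)\,U=(\nu+e^{-v}\nu_U,\ v+v_U).
\]

\emph{Step 1: a growth bound.}
Under the parameter $(\nu_0,v_0)$, the density of $\hat g_N$ at $(\nu,v)$
is a constant multiple of
\[
e^{v+N(v_0-v)}\exp\!\big(-\tfrac N2e^{2(v_0-v)}
-\tfrac N2e^{2v_0}(\nu-\nu_0)^2\big).
\]
This is at most $Ce^v$. For a lower bound on $M_N$, integrate it over a
compact set of positive prior mass. Thus $\psi=\log M_N$ satisfies
\begin{equation}\label{eq:growth}
|\psi(\nu,v)|\le C(1+\nu^2+|v|+e^{-2v}),
\end{equation}
and so does $\log M_n$.

\emph{Step 2: a linear inequality for $\psi$.}
Let $J=K^{-1}$, with law $P_J$. For a probability measure $Q\ll P_J$,
equation \eqref{eq:mart} and Jensen's inequality give
$\log M_n(g)\ge\E_Q\psi(gJ)-D_{KL}(Q\|P_J)$. Since $\Gamma_\pi\ge0$,
\begin{equation}\label{eq:linear}
\E\psi(gZ_N)\ge\E\psi(gZ_nJ')-D_{KL}(Q\|P_J),
\end{equation}
where $J'\sim Q$ is independent of $Z_n$.

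Comparing the sums of squares of the two samples gives
$N\sigma_J^2\ge n(1+\nu_J^2)$. Also, $n/(N\sigma_J^2)$ has the beta law
with parameters $(n-1)/2$ and $(N-n)/2$. Hence $\E\sigma_J^x<\infty$ for
$x<1$, and $\sigma_J\le1$ with positive probability.

For $0<\lambda\le1/4$, let $Q_\lambda\propto\sigma_J^\lambda P_J$. At
$g=(\nu,v)$ with $v\ge0$, take $Q$ to be $Q_\lambda$ conditioned on
$\{\sigma_J\le e^{v/2}\}$. From now on, constants do not depend on
$\lambda$ or $v$. We have $\E_{Q_\lambda}e^{|v_J|/2}\le C$, and the
conditioning event has probability at least $c$. Therefore
\[
D_{KL}(Q\|P_J)\le C\lambda^2+Ce^{-cv}.
\]

\emph{Step 3: averaging out the mean.}
Draw $\nu$ from $\Nor(0,1)$. Put $\bar\psi(u)=\E\psi(\nu,u)$ for $u\ge0$,
and $\bar\psi(u)=0$ for $u<0$. By \eqref{eq:growth},
$|\bar\psi(u)|\le C(1+|u|)$. Shifting the Gaussian density shows that
\[
|\E\psi(\nu+\delta,u)-\bar\psi(u)|\le C|\delta|(1+u)
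\]
for $|\delta|\le1$ and $u\ge0$. In all other cases the difference is at
most $C(1+\delta^2+|u|+e^{-2u})$.

Apply these bounds with $\delta=e^{-v}\nu_U$ and $u=v+v_U$, for $U=Z_N$
and for $U=Z_nJ'$. In both cases
\[
|\delta|+e^{-u}\le e^{-v/2}A,\qquad |u|\le(1+v)A,
\]
where $A$ has a fixed law with all moments finite. By the Markov and
Cauchy--Schwarz inequalities, the expected errors are $O(e^{-cv})$.
Removing the conditioning on $J'$ inside $\bar\psi$ also costs
$O(e^{-cv})$. So \eqref{eq:linear} implies, for $v\ge0$,
\begin{equation}\label{eq:oned}
\E\bar\psi(v+\zeta)-\E\bar\psi(v+\zeta')\ge-C\lambda^2-Ce^{-cv}.
\end{equation}
Here $\zeta=v_{Z_N}$, and $\zeta'=v_{Z_n}+v_{J'}$ with an independent
$J'\sim Q_\lambda$.

\emph{Step 4: an exact cancellation.}
Let $a(x)=\E e^{x\zeta}$ and $b(x)=\E e^{xv_J}$. Since $Z_n=Z_NJ^{-1}$
with independent factors,
\[
\E e^{x\zeta'}=a(x)\,b(-x)\,b(x-\lambda)/b(-\lambda).
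\]
At $x=\lambda$ this equals $a(\lambda)$. Differentiating there gives
\begin{align*}
c_\lambda&:=\E[\zeta'e^{\lambda\zeta'}]-\E[\zeta e^{\lambda\zeta}]\\
&=a(\lambda)\big[(\log b)'(0)-(\log b)'(-\lambda)\big].
\end{align*}
So $c_\lambda/\lambda\to\operatorname{Var}v_J>0$ as $\lambda\to0$.

Multiply \eqref{eq:oned} by $ve^{-\lambda v}$ and integrate over $v\ge0$.
The right side stays bounded. The first term on the left becomes
\[
\int_0^\infty\bar\psi(u)e^{-\lambda u}\,
\E[(u-\zeta)_+e^{\lambda\zeta}]\,du.
\]
Dropping the positive part changes this by at most
$C\,\E[(1+\zeta_+)^3e^{\zeta_+/4}]\le C$, and likewise for $\zeta'$. The
terms proportional to $u$ then cancel, leaving
$c_\lambda\int_0^\infty\bar\psi(u)e^{-\lambda u}du\ge-C$. Thus
\[
\liminf_{\lambda\to0}\int_0^\infty\lambda e^{-\lambda u}
\bar\psi(u)\,du>-\infty.
\]
This integral is $\int p_\lambda\log M_N\,dH$, where $p_\lambda$ is the
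product of the standard Gaussian density and the exponential density of
rate $\lambda$. Since $M_N$ is a probability density, it is at most
\[
\int p_\lambda\log p_\lambda\,dH=\log\lambda-1-\tfrac12\log(2\pi e),
\]
which tends to $-\infty$. This contradiction proves
part~2.\hfill$\blacksquare$

\section{Proofs of Theorems~\ref{th:explicit} and~\ref{th:beliefs}}
\label{sec:explicit}
\subsection{Proof of Theorem~\ref{th:explicit}}
Risks add over clusters, so it suffices to treat one cluster of size
$k\in\{2,3\}$. All constants in this subsection are absolute. Let
$f=e^\phi$ be the unnormalized density in \eqref{eq:prior} with respect to
$H$. With $l_i=\log\rho_i$ and $\gamma=2k+\frac12$,
\[
\phi=-\tfrac32\sum_il_i+F(z),\quad F(z)=\sum_i\log z_i-\gamma\log|z|.
\]
Since $15\le z_i\le|z|$, we have
$f\le\prod_i\rho_i^{-3/2}z_i^{-1-1/(2k)}$. Each factor is integrable. For
$\sigma\le1$, use $z\ge15-\log\sigma$ and $\rho^2\ge1+\nu^2$. For
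$\sigma>1$, use $\int\rho^{-3/2}d\nu\le C\sigma^{-1/2}$. So the prior is
proper.

Let $X_i=\sigma_i\partial_{\nu_i}$, $Y_i=\sigma_i\partial_{\sigma_i}$, and
$V=\sum_iz_i^{-2}$. Define
\[
\mathcal Q\phi=\sum_i\big[X_i^2\phi+\tfrac12Y_i^2\phi
+\tfrac12(X_i\phi)^2+\tfrac14(Y_i\phi)^2\big].
\]
An operator of this kind governs the risk asymptotically at each fixed
parameter~\cite{K06}, and priors built from powers of $\rho_i$ are related
to those of~\cite{K07}. Exact minimaxity needs an error bound proportional
to $V$ on all of $G$, which the next two lemmas provide.

\begin{lemma}\label{lem:super}
$\mathcal Q\phi\le-\frac7{64}V$. Moreover, $|Y_i\phi|\le C\sqrt V$, and
every other derivative of $\phi$ of order one, two, or three in the fields
$X_i,Y_i$ is bounded by $CV$.
\end{lemma}

\begin{proof}
For one agent, put $a=\sigma/\rho$ and $b=\nu/\rho$. Then
\begin{align*}
Xl&=ab,& Xa&=-a^2b,& Xb&=a(1-b^2),\\
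Yl&=2a^2,& Ya&=a(1-2a^2),& Yb&=-2a^2b.
\end{align*}
Hence the derivatives of $l$ of orders one to three are $O(a)$, and
$a=e^{15-z}\le Cz^{-2}$. The derivatives of $F$ of order $j$ are
$O(V^{j/2})$ for $1\le j\le3$. Since $z=15+l-\log\sigma$, the chain rule
gives the stated bounds.

Put $p=(Xl)^2+\frac12(Yl)^2=a^2(1-\rho^{-2})\in[0,a^2]$. The formulas
above give
\begin{align*}
(X^2+\tfrac12Y^2)l=(X^2+\tfrac12Y^2)z&=3a^2-2p,\\
(Xz)^2+\tfrac12(Yz)^2&=\tfrac12-2a^2+p,\\
Xl\,Xz+\tfrac12Yl\,Yz&=p-a^2.
\end{align*}
Write $F_i$ and $F_{ii}$ for partial derivatives of $F$, and set
$T_i=F_{ii}+\frac12F_i^2$. Then
\begin{multline*}
\mathcal Q\phi=\tfrac12\sum_iT_i
+\sum_i\Big[-\tfrac92a_i^2+\tfrac{33}8p_i\\
+F_i\big(\tfrac92a_i^2-\tfrac72p_i\big)-T_i(2a_i^2-p_i)\Big].
\end{multline*}
We have $F_i\le1/15$ and $-T_i\le z_i^{-2}+\gamma|z|^{-2}\le13/900$. So
each bracket is at most
$(-\frac38+\frac3{10}+\frac{13}{450})a_i^2\le0$. Finally,
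\[
\sum_iT_i=-\tfrac12V-\gamma\big(k-\tfrac94\big)|z|^{-2}.
\]
For $k=3$ this is at most $-V/2$. For $k=2$ we have $|z|^{-2}\le V/4$, so
it is at most $-\frac7{32}V$.
\end{proof}

\begin{lemma}\label{lem:expand}
There is an $\epsilon_0>0$ such that, for every $g$, some function
$\Phi_g\in C^3[0,\epsilon_0]$ satisfies
$\Phi_g(n^{-1/2})=\E_g\log M_n(\hat g_n)$ for all $n\ge\epsilon_0^{-2}$,
and
\[
|\Phi_g'(\epsilon)-2\epsilon\,\mathcal Q\phi(g)|\le C\epsilon^2V(g).
\]
\end{lemma}

\begin{proof}
Normalizing $f$ only adds a constant to $\phi$, so we may take
$M_n(g)=\E f(gZ_n^{-1})$. With $\epsilon=n^{-1/2}$, write the $i$th block
of $Z_n$ as $(\nu,\sigma)=(\epsilon w_{i1},e^{\epsilon w_{i2}})$. The
density of $w$ is
\[
q_\epsilon(w)\propto\prod_i\exp\big(-\tfrac12w_{i1}^2
-\epsilon w_{i2}-E(\epsilon,w_{i2})\big),
\]
where $E(\epsilon,x)=2x^2\int_0^1(1-u)e^{2\epsilon xu}du$. This defines
$q_\epsilon$ for all small $\epsilon\ge0$. We have
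$E\ge c\min(x^2,|x|/\epsilon)$, and the first three $\epsilon$-derivatives
of $E$ are $O(e^{3|x|})$. Hence, for any prescribed $A$ and a small enough
$\epsilon_0$,
\begin{equation}\label{eq:q}
|\partial_\epsilon^jq_\epsilon(w)|\le C_Ae^{-A|w|},\qquad
j\le3,\quad\epsilon\le\epsilon_0.
\end{equation}

For two copies $Z,Z'$, with coordinates $w,w'$, the $i$th block of
$ZZ'^{-1}$ is $(\delta_i,e^{u_i})$, where
\[
u_i=\epsilon(w_{i2}-w'_{i2}),\qquad
\delta_i=\epsilon(w_{i1}-e^{u_i}w'_{i1}).
\]
Put $\psi=\phi(gZZ'^{-1})-\phi(g)$, and define
\[
\Phi_g(\epsilon)=\phi(g)+\int q_\epsilon(w)
\log\Big(\int q_\epsilon(w')e^\psi\,dw'\Big)dw.
\]

One reaches $gZZ'^{-1}$ from $g$ by following the fields $X_i,Y_i$ for a
total time $O(|w|+|w'|)$. Both $\phi$ and $\log V$ have bounded
derivatives along these fields. Let $\mathsf w$ denote any bound of the
form $Ce^{C(|w|+|w'|)}$. Then $e^{|\psi|}\le\mathsf w$, and
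$V\le V(g)\mathsf w$ along the path. For each agent,
$\partial_\delta^j\partial_u^{j'}$ acts on $\psi$ as $e^{-ju}X^jY^{j'}$.
Lemma~\ref{lem:super} therefore gives
\begin{equation}\label{eq:split}
\psi=\sum_iY_i\phi(g)\,u_i+\tilde\psi,\qquad
|\partial_\epsilon^j\tilde\psi|\le V(g)\mathsf w,
\end{equation}
and $|\partial_\epsilon^j\psi|\le\sqrt{V(g)}\,\mathsf w$, for
$0\le j\le3$.

For $x\in[0,1]$, let $A_j=\int q_\epsilon(w')\psi^je^{x\psi}dw'$.
Taylor's formula in $x$ gives
\[
\log\!\int\! q_\epsilon e^\psi dw'=\int\! q_\epsilon\psi\,dw'
+\int_0^1\!(1-x)\Big(\frac{A_2}{A_0}-\frac{A_1^2}{A_0^2}\Big)dx.
\]
For $j\le2$, the function $A_j$ and its first three
$\epsilon$-derivatives are bounded by $CV(g)^{j/2}e^{C|w|}$. Also
$A_0\ge ce^{-C|w|}$. So the last integral and its first three derivatives
are bounded by $CV(g)e^{C|w|}$. After integration in $w$, the linear part
of \eqref{eq:split} contributes nothing, because $\E u_i=0$. Choosing $A$
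large in \eqref{eq:q}, we obtain $|\Phi_g'''|\le CV(g)$.

It remains to find the Taylor coefficients at zero. The variables
$\delta_i,u_i$ have mean zero and are uncorrelated. Their second moments
are $2\epsilon^2$ and $\epsilon^2$, up to $O(\epsilon^3)$. Under $q_0$,
the variances of $w'_{i1}$ and $w'_{i2}$ are $1$ and $1/2$. Up to
$o(\epsilon^2)$, the two terms in Taylor's formula thus contribute
\[
\epsilon^2\sum_i(X_i^2+\tfrac12Y_i^2)\phi,\qquad
\tfrac{\epsilon^2}2\sum_i\big[(X_i\phi)^2+\tfrac12(Y_i\phi)^2\big].
\]
Hence $\Phi_g'(0)=0$ and $\Phi_g''(0)=2\mathcal Q\phi(g)$.
\end{proof}

By the two lemmas, $\Phi_g'(\epsilon)\le-\epsilon V(g)/5$ for all $g$ and
all $\epsilon$ below an absolute constant. Integrating, for $N>n\ge n_0$,
\[
\Gamma_{\pi^{(k)}}(g)=\Phi_g(N^{-1/2})-\Phi_g(n^{-1/2})
\ge\frac{V(g)}{10}\Big(\frac1n-\frac1N\Big).
\]
This proves Theorem~\ref{th:explicit}.\hfill$\blacksquare$

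\subsection{Proof of Theorem~\ref{th:beliefs}}
Fix a cluster $\mathcal C$ with prior evidence $\mathbf r$. Let $\hat g_t$
be the estimate from its first $t\ge2$ observations. By Bayes' rule,
\[
\Lambda_{\mathcal C\theta}(t)=
\frac{\E'\big[f(\hat g_tZ_t'^{-1})\,
\Nor(\mathbf r|\hat g_tZ_t'^{-1})\big]}
{\hat P(\mathbf r)\,\E'f(\hat g_tZ_t'^{-1})},
\]
where $\E'$ averages over an independent copy $Z_t'$. Almost surely,
$\hat g_t$ converges to the true parameter. Also $Z_t'\to I$ in
probability, and its entries have bounded moments of all orders. The
function $f$ is positive, continuous, and bounded, and $\Nor(\mathbf r|g)$
is bounded by a product of powers of the $\sigma_i^{-1}$. By uniform
integrability,
\[
\Lambda_{\mathcal C\theta}(t)\to
\Nor(\mathbf r|g_{\theta^*})/\hat P(\mathbf r)\in(0,\infty).
\]
Since $\Lambda_{\mathcal C\theta}(0)=1$, it follows that
$\log\ell_{i\theta}(t)\to0$ and
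$\sum_{\tau\le t}\sum_i\log\ell_{i\theta}(\tau)\to
\log\widetilde\Lambda_\theta$.

The consensus step is that of~\cite{Hgauss}. In vector form,
\[
\log\boldsymbol\mu_t(\theta)=
\sum_{\tau\le t}\mathbf A^{t-\tau}\log\boldsymbol\ell_\theta(\tau).
\]
The matrices $\mathbf A^j-\mathbf 1\mathbf 1^\top/m$ decay geometrically,
so replacing $\mathbf A^{t-\tau}$ by $\mathbf 1\mathbf 1^\top/m$ changes
the sum by $o(1)$. This proves the convergence of the beliefs.

Because $\pi^\circ$ is proper, $1/\widetilde\Lambda^{(R)}_{\theta^*}$ is a
nonnegative martingale in $R$ with mean one. It is the prior-posterior
ratio martingale of~\cite{WR}, and Ville's inequality gives part~1.

The first claim of part~2 follows from \eqref{eq:step} and
Theorem~\ref{th:explicit}. For the other two, suppose that
$\Risk_{R,R+1}(g,\pi)>\delta>0$ at some $g$. Take $g_\theta=g$, and shift
one mean to obtain $g_{\theta^*}$ with $\Delta_\theta=\delta$. Then
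\eqref{eq:step} is positive. Such a $g$ exists for every prior when
$\delta<\Risk^*_{R,R+1}$. By part~2 of Theorem~\ref{th:main}, it also
exists for every product of proper single-agent priors when
$\delta=\Risk^*_{R,R+1}$.\hfill$\blacksquare$

\section{Conclusion and Future Work}\label{sec:con}
We have determined when Gaussian uncertain models can use a proper prior
at no cost in worst-case predictive risk. This is possible exactly when at
least two scalar quantities are modeled jointly, at every sample size
above the signal dimension. For scalar sensors, cooperation is therefore
needed already in the choice of the prior, and clusters of two or three
agents suffice.

Several questions remain. The prior of Theorem~\ref{th:main} is not
explicit and may depend on the sample sizes, and we have not estimated the
constant $n_0$ of Theorem~\ref{th:explicit}. We do not know whether one
proper prior for two scalar agents is minimax for all $n\ge2$ at once. It
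would also be useful to implement a minimax prior by exchanging beliefs
alone, without sharing sample statistics within a star.

\end{document}
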